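# Forest Learning from Incomplete Data and its Universal Coding: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki (2018) gave two Chow-Liu algorithms for data with missing values. One maximizes the posterior probability defined by his Bayes measure, the other finds the true forest with probability one, and their outputs can differ for all large sample sizes. We derive this result, together with his redundancy bound, from the optimality of the greedy algorithm and one estimate for the Bayes measure of a single sequence. The estimate needs only Stirling's formula, the inequality $\log t\le t-1$, and a strong law of large numbers. No chi-squared approximation, change of basis, or law of the iterated logarithm is used. We also make precise which posterior probability is maximized, and we correct a sign in the redundancy bound.

## I. INTRODUCTION

Forests are among the few graphical models whose structure can be learned by a greedy search. This paper concerns learning a forest from a data frame with $n$ rows and $p$ discrete variables when some entries are missing.

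Chow and Liu [2] reduced tree approximation to a maximum weight spanning tree problem, and Chow and Wagner [3] proved the consistency of the resulting estimate. Suzuki introduced description length weights [4] and Bayesian weights [5], which can be negative and therefore produce forests. Posteriors that factor over edges were studied for complete data by Meilă and Jaakkola [6]. Balov [7] studied penalized likelihoods computed from the available parts of incomplete records.

The main result of Suzuki [1] concerns two weights, $J^n$ and $K^n$, for incomplete data. The first maximizes the posterior probability [1, Theorem 1]. The second is strongly consistent [1, Propositions 3–5], whereas the first need not be [1, Proposition 6]. We prove all of these statements as Theorem 1, and the redundancy bound [1, Theorem 2] as Theorem 2.

The difficult step is to show that an independent pair eventually receives a negative weight. The implicit threshold on mutual information is only of order $(\log n)/n$, so the result of Tan et al. [8], which needs a threshold of larger order, does not apply. The proof in [1, Appendix B] approximates the empirical mutual information by a chi-squared statistic, makes two orthogonal changes of basis, computes the covariances of the new coordinates, and applies the law of the iterated logarithm. The redundancy bound then uses separate bias estimates for the empirical entropy and mutual information.

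We instead compare each Bayes measure with the *true* probability of its sequence. For an independent pair, the three true probabilities cancel exactly. What remains is a penalty of order $\log n$ and an error term. The error is $o(\log n)$, which gives consistency, and it has bounded mean, which gives the redundancy bound.

The ingredients have precedents. Comparing a mixture with the true law is the viewpoint of Krichevsky and Trofimov [9] and of Clarke and Barron [10]. The closest arguments we know are the consistency proofs for penalized likelihood in [11] and [12]. They bound a divergence by a chi-squared sum, as we do, and then control the counts by a typicality theorem or the law of the iterated logarithm. We replace that last step by the expansion of a square, a standard martingale device.

Two statements in [1] need care. First, "posterior probability" must mean the one defined by the Bayes measure of [1, (10)]. If it is instead computed by summing over all completions of the data, the optimality claim is false (Example 2). Second, the printed redundancy bound has a sign error (Example 3).

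Section II proves the estimate and applies it to complete data. Section III proves the main theorem, Section IV treats coding, and Section V concludes.

## II. FOREST LEARNING FROM COMPLETE DATA

Let $V=\{1,\dots,p\}$, and let $X^{(i)}$ take values in an alphabet of size $\alpha(i)\ge2$. The rows $X_k=(X_k^{(1)},\dots,X_k^{(p)})$, $k\ge1$, are independent with a common law $P$. We write $P_i$ and $P_{ij}$ for the marginals, $H(i)$ for entropy, and $I(i,j)$ for mutual information. Logarithms are natural, and $0\log0=0$.

A forest is identified with its edge set $E$. For weights $w$ on pairs, let $w(E):=\sum_{\{i,j\}\in E}w(i,j)$. Put

$$P_E(x):=\prod_{i\in V}P_i(x_i)\prod_{\{i,j\}\in E}\frac{P_{ij}(x_i,x_j)}{P_i(x_i)P_j(x_j)},$$

with $P_E(x)=0$ if some $P_i(x_i)=0$. Summing out one leaf at a time shows that $P_E$ is a distribution. Taking the expectation of $\log(P/P_E)$ gives the identity of Chow and Liu,

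$$D(P\|P_E)=\sum_{i\in V}H(i)-H(1,\dots,p)-I(E).\tag{1}$$

We call $E$ a *true forest* if $P_E=P$ and $I(i,j)>0$ on every edge of $E$. Edges with $I(i,j)=0$ can be deleted without changing $P_E$, so every forest distribution has a true forest. We do not assume that it is unique.

The Chow-Liu algorithm scans the pairs of positive weight in nonincreasing order, breaking ties arbitrarily, and keeps each pair that closes no loop. We denote its output by $\mathrm{CL}(w)$. The following fact is due to Kruskal [13], and we include the usual matroid proof (cf. [14]).

**Lemma 1.** $\mathrm{CL}(w)$ maximizes $w(E)$ over all forests.

*Proof of Lemma 1:* Let $\hat E=\mathrm{CL}(w)$. For $t>0$, the set $G_t$ of pairs with weight above $t$ is scanned first. Hence $\hat E\cap G_t$ spans every component of $(V,G_t)$, and no forest inside $G_t$ has more edges. Thus every forest $E$ satisfies

$$w(E)\le\int_0^\infty|E\cap G_t|\,dt\le\int_0^\infty|\hat E\cap G_t|\,dt=w(\hat E).\qquad\square$$

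Let $z^m$ be a sequence over an alphabet of size $d$ in which the letter $z$ occurs $c(z)$ times. Its *Bayes measure* is the average of $\prod_k\theta(z_k)$ under a Dirichlet prior on $\theta$ with hyperparameters $a(z)>0$:

$$Q(z^m)=\frac{\Gamma(\sum_za(z))}{\Gamma(m+\sum_za(z))}\prod_z\frac{\Gamma(c(z)+a(z))}{\Gamma(a(z))}.\tag{2}$$

Unless stated otherwise we take $a(z)=1/2$, as in the proofs of [1]. Stirling's formula then gives the familiar expansion

$$\log Q(z^m)=\sum_zc(z)\log\frac{c(z)}m-\frac{d-1}2\log(m+1)+O(1),\tag{3}$$

where the bound on the last term depends only on $d$. Appendix A contains this calculation and the extension to other hyperparameters.

We use the strong law of large numbers in the following form [15, Section VII.9]. If $D_1,D_2,\dots$ are martingale differences, $0<b_k\uparrow\infty$, and $\sum_k\mathbb ED_k^2/b_k^2<\infty$, then $\sum_{k\le m}D_k=o(b_m)$ with probability one.

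**Lemma 2.** Let $Z_1,Z_2,\dots$ be independent with law $\pi$ on $d$ letters, some of which may have probability zero. For $m\ge0$, define $\rho_m$ by

$$\log Q(Z^m)=\sum_{k=1}^m\log\pi(Z_k)-\frac{d-1}2\log(m+1)+\rho_m.\tag{4}$$

Then $\mathbb E|\rho_m|$ is bounded by a constant depending only on $d$, and $\rho_m=o(\log m)$ with probability one.

*Proof of Lemma 2:* We have $\rho_0=0$. Let $m\ge1$, and let the sums range over letters with $\pi(z)>0$. By (3), $\rho_m$ differs by $O(1)$ from the middle term of

$$0\le\sum_zc(z)\log\frac{c(z)}{m\pi(z)}\le\sum_z\frac{(c(z)-m\pi(z))^2}{m\pi(z)}.\tag{5}$$

The first inequality is the nonnegativity of divergence, and the second follows from $\log t\le t-1$. The right side has mean $\sum_z(1-\pi(z))\le d-1$, which proves the first claim.

Now fix $z$. Put $\xi_k:=\mathbf 1\{Z_k=z\}-\pi(z)$ and $S_m:=\sum_{k\le m}\xi_k=c(z)-m\pi(z)$. Since $|\xi_k|\le1$, expanding the square gives

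$$S_m^2\le m+2\sum_{k=1}^mS_{k-1}\xi_k.$$

The terms $S_{k-1}\xi_k$ are martingale differences with second moments at most $k$. The strong law applies with $b_k=k\log(k+1)$, because $\sum_k1/(k\log^2(k+1))<\infty$. Hence $S_m^2=o(m\log m)$ with probability one, and the right side of (5) is $o(\log m)$. $\square$

For $m$ complete observations of $(X^{(i)},X^{(j)})$, let $B_m$ be the Bayes measure of the sequence of pairs divided by the product of the Bayes measures of its two coordinate sequences. Put

$$d(i,j):=(\alpha(i)-1)(\alpha(j)-1)\ge1.$$

Apply (4) to the three sequences and subtract. Since $(\alpha\beta-1)-(\alpha-1)-(\beta-1)=(\alpha-1)(\beta-1)$, we obtain

$$\log B_m=\sum_{k=1}^m\log\frac{P_{ij}(X_k^{(i)},X_k^{(j)})}{P_i(X_k^{(i)})P_j(X_k^{(j)})}-\frac{d(i,j)}2\log(m+1)+\rho'_m,\tag{6}$$

where $\mathbb E|\rho'_m|$ is bounded and $\rho'_m=o(\log m)$ with probability one.

**Proposition 1.** With probability one, $\frac1m\log B_m\to I(i,j)$. If $I(i,j)=0$, then $\log B_m\to-\infty$ with probability one.

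*Proof of Proposition 1:* The summands in (6) are bounded, independent, and identically distributed with mean $I(i,j)$, which gives the first claim. If $I(i,j)=0$, every summand is zero, and the penalty dominates $\rho'_m$. $\square$

## III. FOREST LEARNING FROM INCOMPLETE DATA

Let $Y_k^{(i)}$ be $1$ if $X_k^{(i)}$ is observed and $0$ otherwise. We assume that the array $Y$ is independent of the array $X$. This is implicit in [1], where the observed pairs are treated as independent samples from $P_{ij}$. In this section the law of $Y$ is otherwise arbitrary.

Among the first $n$ rows, let $[i]$ be those in which $X^{(i)}$ is observed, and let $[i,j]:=[i]\cap[j]$. Their sizes are $n(i)$ and $n(i,j)$. Let $Q^n(i)$ be the Bayes measure of column $i$ on $[i]$. Let $Q^n_j(i)$, $Q_i^n(j)$, and $Q^n(i,j)$ be the Bayes measures of column $i$, column $j$, and the pair of columns on $[i,j]$. Following [1, (10)–(12)], put

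$$B^n(i,j):=\frac{Q^n(i,j)}{Q_j^n(i)Q_i^n(j)},\qquad R^n(E):=\prod_{i\in V}Q^n(i)\prod_{\{i,j\}\in E}B^n(i,j),\tag{7}$$

$$J^n(i,j):=\frac{\log B^n(i,j)}n,\qquad K^n(i,j):=\frac{\log B^n(i,j)}{n(i,j)},$$

with $K^n(i,j):=0$ if $n(i,j)=0$. As in [1], $R^n(E)$ is the Bayes measure of the data frame given $E$. The *posterior probability* of $E$ under the uniform prior is $R^n(E)/\sum_{E'}R^n(E')$, where $E'$ ranges over all forests.

**Theorem 1 (Suzuki [1]).**

1. For every data frame and all positive hyperparameters, $\mathrm{CL}(J^n)$ has the maximum posterior probability.

2. Suppose that $n(i,j)\to\infty$ with probability one for every pair. Then, with probability one, $K^n(i,j)\to I(i,j)$ for every pair, and for all large $n$,
$$J^n(i,j)\le0\iff K^n(i,j)\le0\iff I(i,j)=0.\tag{8}$$
If $P$ has a true forest, then with probability one $\mathrm{CL}(K^n)$ is a true forest for all large $n$.

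3. Under the assumptions of part 2, it can happen with probability one that $\mathrm{CL}(J^n)$ differs from the unique true forest for all large $n$.

*Proof of Theorem 1:* By (7), $\log R^n(E)=\sum_i\log Q^n(i)+nJ^n(E)$. Part 1 therefore follows from Lemma 1.

For part 2, condition on $Y$. The observations of columns $i$ and $j$ on $[i,j]$ are the first $n(i,j)$ terms of an infinite sequence of independent samples from $P_{ij}$. Proposition 1 gives the limit of $K^n(i,j)$ and also (8).

Let $F$ be a true forest. If $P_E\ne P$, then $I(E)<I(F)$ by (1), so $K^n(E)<K^n(F)$ for all large $n$. By Lemma 1, such an $E$ is eventually never the output. There are finitely many forests, so the output $\hat E$ eventually satisfies $P_{\hat E}=P$. Its edges have positive weight, so by (8) they eventually have positive mutual information. Thus $\hat E$ is a true forest.

Part 3 is established by Example 1, which is adapted from [1, Example 2]. $\square$

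**Example 1.** Let $X^{(1)}$ be a fair bit. Obtain $X^{(2)}$ and $X^{(3)}$ from it by independent flips, each of probability $1/4$. These two bits differ with probability $3/8$, so

$$I(1,2)=I(1,3)>I(2,3)>0.$$

By (1), the true forest $\{\{1,2\},\{1,3\}\}$ is unique. Observe columns 2 and 3 always, and each entry of column 1 independently with probability $r$, where $0<r<I(2,3)/I(1,2)$. By part 2, with probability one $J^n(2,3)\to I(2,3)$, while $J^n(1,2)$ and $J^n(1,3)$ tend to the smaller value $rI(1,2)$. For all large $n$, the first edge chosen is the false edge $\{2,3\}$.

Given the weights, both forests can be found in $O(p^2)$ steps. Run Prim's algorithm [16] with weights $w^+=\max\{w,0\}$, and delete the edges of weight zero from the resulting tree $T$. Every forest $E$ extends to a spanning tree, so $w(E)\le w^+(T)$. The result is therefore a maximum weight forest with positive edges, which is all that parts 1 and 2 use.

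The rest of this section explains the meaning of $R^n(E)$. Write $a_i(x)$ and $a_{ij}(x,y)$ for the hyperparameters of a column and of a pair, and put $\bar a_{ij}(x):=\sum_ya_{ij}(x,y)$.

**Proposition 2.** Fix $Y$ and $E$, and sum $R^n(E)$ over all values of the observed entries. If $\bar a_{ij}=a_i$ for all ordered pairs, the sum is $1$. If $\bar a_{ij}\ge a_i$ for all ordered pairs, the sum is bounded independently of $n$ and $Y$.

The proof is in Appendix B. Under the first condition, which is the usual compatibility of priors [6], $R^n(E)$ is a distribution on data frames, and the posterior above is an exact conditional probability. The second condition covers the case in which all hyperparameters are $1/2$. In neither case does $R^n(E)$ generally equal the result of marginalizing the missing entries.

**Example 2.** Take two binary variables, all hyperparameters $1/2$, and the rows $(0,0),(0,1),(1,*)$, where $*$ denotes a missing entry. Then

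$$B^3(1,2)=\frac{1/24}{(3/8)(1/8)}=\frac89<1,$$

so the algorithm returns the empty forest. However, summing the complete-data Bayes measure over the two completions gives $\frac1{16}\cdot\frac18=\frac1{128}$ without the edge and $2\cdot\frac1{192}=\frac1{96}$ with it.

Compatible priors do not remove the discrepancy. Take $a_{12}=1/2$, $a_1=a_2=1$, and the rows $(0,*),(1,*),(*,0),(*,1)$. The weight is zero, so the output is again empty. Among the 16 completions, 2 have no repeated cell, 12 have one, and 2 have two. Marginalization thus gives $(2+12\cdot3+2\cdot9)/(16\cdot120)=7/240$ with the edge, but only $1/36$ without it.

## IV. UNIVERSAL CODING OF INCOMPLETE DATA

Suppose now that the rows of $Y$ form a stationary process, and that the decoder knows $Y$. Let $r(i)$ be the probability that $X^{(i)}$ is observed, and $r(i,j)$ the probability that both $X^{(i)}$ and $X^{(j)}$ are observed. Let $E^*$ be the Chow-Liu forest for the weights $r(i,j)I(i,j)$. As in [1], redundancy is measured against

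$$H(X|Y):=\sum_{i\in V}r(i)H(i)-\sum_{\{i,j\}\in E^*}r(i,j)I(i,j).$$

The description length is $L:=-\log R^n(\mathrm{CL}(J^n))+C$. Since $R^n(\mathrm{CL}(J^n))\le\sum_ER^n(E)$, Proposition 2 lets us choose $C$, independently of $n$ and $Y$, so that Kraft's inequality $\sum e^{-L}\le1$ holds. Thus $L$ is the length in nats of a prefix code, up to rounding. Put

$$\Lambda_n:=\sum_{i\in V}\frac{\alpha(i)-1}2\log(n(i)+1)+\sum_{\{i,j\}\in E^*}\frac{d(i,j)}2\log(n(i,j)+1).$$

Adding one to each count keeps the terms finite at zero and otherwise changes them by $O(1)$.

**Theorem 2 (Suzuki [1], with the sign corrected).** The redundancy satisfies

$$\frac{\mathbb EL}n-H(X|Y)\le\frac{\mathbb E\Lambda_n}n+O\!\left(\frac1n\right),$$

where the constant depends only on $p$ and the alphabet sizes. If $Y$ is also ergodic, then with probability one the bound holds with $\Lambda_n$ in place of $\mathbb E\Lambda_n$, with a constant that may depend on $Y$.

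*Proof of Theorem 2:* By part 1 of Theorem 1, $L\le-\log R^n(E^*)+C$. Insert (4) and (6) into (7), and take expectations given $Y$:

$$\mathbb E[L\mid Y]\le\sum_{i\in V}n(i)H(i)-\sum_{\{i,j\}\in E^*}n(i,j)I(i,j)+\Lambda_n+O(1).$$

Since $\mathbb En(i)=nr(i)$ and $\mathbb En(i,j)=nr(i,j)$, averaging over $Y$ proves the first claim.

For the second claim, let $N$ be any of the counts in $\Lambda_n$, and let $r$ be its rate. If $r=0$, then $N=0$ with probability one. If $r>0$, the ergodic theorem gives $N/n\to r$, so

$$\mathbb E\log(N+1)\le\log(n+1)\le\log(N+1)+O(1).$$

Hence $\mathbb E\Lambda_n\le\Lambda_n+O(1)$ with probability one. $\square$

**Example 3.** In the statement of [1, Theorem 2], the second sum in $\Lambda_n$ carries a minus sign, although the derivation preceding it gives a plus sign. The minus sign cannot hold. For two dependent variables with four values each and no missing entries, it would bound the redundancy by $(3+3-9)\frac{\log n}{2n}+O(1/n)$. This is negative for large $n$, contrary to the source coding theorem.

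## V. CONCLUDING REMARKS

The asymptotic results of [1] follow from the expansion (4) and its consequence (6), used in three ways:

1. Dividing by the sample size gives convergence to the mutual information.
2. Under independence the sum in (6) vanishes, which gives the eventual sign of the weight.
3. Taking expectations gives the redundancy bound.

Part 1 of Theorem 1 already had a short proof in [1], given the optimality of the greedy algorithm. The simplification lies in the asymptotic statements, where Lemma 2 replaces both Appendix B of [1] and the bias estimates. The same argument covers zero probabilities and ties among the mutual information values, with no separate cases.

The constants here depend on $p$, and we have not considered the case in which $p$ grows with $n$.

## APPENDIX A: PROOF OF (3) AND OTHER HYPERPARAMETERS

For fixed $a>0$, Stirling's formula gives

$$\log\Gamma(c+a)=c\log c-c+(a-\tfrac12)\log(c+1)+O(1),$$

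uniformly over integers $c\ge0$. Substitute this into (2), using $\sum_zc(z)=m$ and $\sum_za(z)-\frac12=\sum_z(a(z)-\frac12)+\frac{d-1}2$. The result is (3) with the additional term

$$T_m:=\sum_z\left(a(z)-\tfrac12\right)\log\frac{c(z)+1}{m+1},$$

which vanishes when every $a(z)=1/2$. This proves (3).

For arbitrary positive hyperparameters, $T_m=O(\log m)$, so the first limit in Proposition 1 is unaffected. If $\pi$ is positive on every letter, $T_m$ converges with probability one, so $\rho_m=o(\log m)$ still holds. Now suppose that each $P_i$ is positive on its alphabet, as [1, Appendix B] requires. Then $P_{ij}$ is positive for every independent pair. Hence Proposition 1 and all of Theorem 1 hold for arbitrary positive hyperparameters.

Finally, if $\pi(z)>0$, the binomial theorem gives

$$\mathbb E\frac{m+1}{c(z)+1}=\frac{1-(1-\pi(z))^{m+1}}{\pi(z)}\le\frac1{\pi(z)}.$$

By Jensen's inequality, $\mathbb E|T_m|$ is bounded when $\pi$ is positive. If all $P_{ij}$ are positive, the inequality of Theorem 2 therefore also holds for arbitrary positive hyperparameters and any fixed $C$, with a constant depending on these and on $P$.

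## APPENDIX B: PROOF OF PROPOSITION 2

Let $j$ be a leaf of $E$ with neighbor $i$. The factors of $R^n(E)$ that involve column $j$ are

$$Q^n(j)B^n(i,j)=\frac{Q^n(j)}{Q^n_i(j)}\cdot\frac{Q^n(i,j)}{Q_j^n(i)}.$$

Summing over the entries of column $j$ on $[j]\setminus[i,j]$ turns the first fraction into $1$. Summing over its entries on $[i,j]$ turns the second into $\bar Q/Q_j^n(i)$. Here $\bar Q$ is the Bayes measure of column $i$ on $[i,j]$ with hyperparameters $\bar a_{ij}$, because the row sums of a Dirichlet array are Dirichlet with the summed hyperparameters.

If $\bar a_{ij}=a_i$, this ratio is $1$. If $\bar a_{ij}\ge a_i$, the ratio of the two prior densities is a constant multiple of $\prod_x\theta(x)^{\bar a_{ij}(x)-a_i(x)}\le1$. That constant, which depends only on the hyperparameters, then bounds $\bar Q/Q_j^n(i)$.

The remaining factors form the measure (7) for the forest with vertex $j$ deleted. Repeat until no edge is left. Each remaining factor $Q^n(i)$ sums to $1$, and both claims follow. $\square$
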